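# The Depth of Gradient Layers: A Curse of Dimensionality for Smooth Data-Independent Losses at Standard Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient layers refine a generator by moving its samples along the gradient of an optimal critic. Nitanda and Suzuki proved that, for an $L$-smooth adversarial loss and a learning rate at most $1/L$, they approach stationarity at a rate that does not involve the dimension. We show that this guarantee cannot be upgraded to a dimension-free Wasserstein rate if the critic class and its penalty are independent of the data. For every such smooth loss that is minimized at the data distribution, there is a training set in $[0,1]^d$ on which $T$ layers at these learning rates leave an error of at least $c\sqrt d\,(CT)^{-1/d}$. The constants are absolute, and the critic class may be nonconvex and of any size. When $L$ is uniform over the data, we also obtain lower bounds for smooth densities and, under convexity and gradient bounds, for one-sided gradient penalties. For $d\ge3$, the rate $T^{-1/d}$ is attained when fine-tuning near a smooth positive target. Finally, we construct a smooth data-dependent loss for which $\tilde O((d+H_0)/\epsilon^2)$ layers reach error $\epsilon\sqrt d$ on every training set, where $H_0$ is the relative entropy of the initialization with respect to the uniform distribution.

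## 1 Introduction

Wasserstein generative adversarial networks (WGANs) [3] train a generator against a critic that compares generated samples with data. Nitanda and Suzuki [14] proposed to finish this training in function space. Their *gradient layer* moves each sample along the gradient of the current critic, so that $T$ optimization steps add $T$ layers to the generator. Since each layer stores a critic, $T$ determines the memory and the sampling cost of the model.

For a smooth loss, they bound the smallest squared gradient norm by $O(1/T)$, exactly as in finite dimensions. They then argue informally that the gradient should not vanish away from the data, because the loss approximates the Wasserstein distance $W_1$. This suggests looking for a critic class that makes the loss smooth and also gives fast convergence in $W_1$.

In this study, we show that no data-independent critic class and penalty can do both at the learning rates of that analysis. Throughout, critics are optimized exactly, and all layers use one loss, which is smooth and minimized at the data distribution. Learning rates are at most $1/L$, where $L$ is the smoothness constant.

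For every data-independent loss of this kind, we construct a training set on which the error after $T$ layers is at least $c\sqrt d\,(CT)^{-1/d}$, even if $L$ is the best constant for that training set (Theorem 1). If one constant $L$ serves all data distributions, there are also hard instances with $C^s$ densities and error of order $T^{-(s+1)/d}$ (Theorem 2). This is the classical approximation rate of a linear model with $T$ parameters. With uniform $L$, convex critic classes and penalties, and bounded gradients, the curse persists after adding a one-sided gradient penalty (Theorem 3).

Moreover, we give two constructions that delimit these bounds. For $d\ge3$, a kernel loss attains the rate $T^{-1/d}$ from finite-entropy initializations near a smooth positive target (Theorem 4). A loss built from the training set, with the same smoothness properties, needs a depth that is only nearly linear in the dimension and the initial entropy (Theorem 5). Data dependence therefore yields an exponential saving in depth.

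The closest work on smooth adversarial losses is by Chu, Minami and Fukumizu [9]. They give sufficient conditions for smoothness, including a quadratic bound on a Bregman divergence, and enforce them with data-independent regularizers. Our key step is a partial converse: for a data-independent loss, smoothness in the generator forces a bound of this type. Earlier limitations rely on a particular critic class. Arora et al. [4] count its parameters, while Yang and E [20] and Vayer and Gribonval [18] use its kernel structure. For kernel flows [2], Chizat et al. [8] prove local rates for Riesz kernels and show that they are tight for each such kernel. Our lower bounds assume neither a parameter count nor a kernel, and so they also limit what can be gained by changing the loss. Layers built from exact Kantorovich potentials [13] use a nonsmooth loss and lie outside our setting.

## 2 Brief Review of Gradient Layers

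In this section, we fix the setting. Let $\mathcal X=[0,1]^d$, let $\lambda$ be the uniform distribution on $\mathcal X$, and write $\langle f,\sigma\rangle=\int f\,d\sigma$. A data distribution $\nu$ is a probability measure on $\mathcal X$. A *training set* is the empirical measure of a finite list of points in $\mathcal X$, with repetitions allowed.

A generator is an element $\phi$ of $\mathcal H=L^2(P;\mathbb R^d)$, where the noise distribution $P$ is an atomless probability measure on a Euclidean space. The critics form a set $\mathcal F$ of $C^1$ functions on $\mathbb R^d$ with at most quadratic growth. Given a penalty $R_{\mu,\nu}$ on $\mathcal F$, the loss is

$$
\mathcal L(\mu,\nu)=\sup_{f\in\mathcal F}\{\langle f,\nu-\mu\rangle-R_{\mu,\nu}(f)\},
\qquad \mathcal L_\nu(\phi)=\mathcal L(\phi_\sharp P,\nu).
$$

A penalty on network parameters is included by taking its infimum over the parameters that represent $f$.

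**Definition 1.** For $L>0$, the loss is *$L$-admissible at $\nu$* if the following hold for all $\mu$ with finite second moment and all $\phi,\psi\in\mathcal H$.

- (a) $\mathcal L(\mu,\nu)\ge\mathcal L(\nu,\nu)=0$.
- (b) The supremum is attained, and every maximizer has an $L$-Lipschitz gradient.
- (c) $\mathcal L_\nu$ is differentiable, and
$$|\mathcal L_\nu(\psi)-\mathcal L_\nu(\phi)-\langle\nabla\mathcal L_\nu(\phi),\psi-\phi\rangle_{\mathcal H}|\le \tfrac L2\|\psi-\phi\|_{\mathcal H}^2 .$$

Conditions (b) and (c) are the smoothness assumptions of [14, Section 5]. There, (c) is imposed on sup-norm balls of a fixed radius. The global form follows by subdividing segments and approximating by bounded perturbations. Condition (a) is our addition. It holds whenever $0\in\mathcal F$ and the penalty is nonnegative and vanishes at $0$.

Functional gradient descent is the iteration

$$
\phi_{k+1}=\phi_k-\eta_k\nabla\mathcal L_\nu(\phi_k),\qquad \mu_k=\phi_{k\sharp}P. \tag{1}
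$$

Suppose $f$ is optimal at $\phi$ and its penalty does not vary with $\mu$. The objective of this one critic is a differentiable minorant of $\mathcal L_\nu$ that touches it at $\phi$. Hence

$$
\nabla\mathcal L_\nu(\phi)=-\nabla f\circ\phi, \tag{2}
$$

and a step of (1) appends the gradient layer $id+\eta_k\nabla f$. For a constant learning rate $\eta\le1/L$, the bound of [14, Theorem 1] is

$$
\min_{k<T}\|\nabla\mathcal L_\nu(\phi_k)\|_{\mathcal H}^2\le \frac{2\mathcal L_\nu(\phi_0)}{\eta T}.
$$

**Definition 2.** The loss is *data-independent* if neither $\mathcal F$ nor $R$ depends on $(\mu,\nu)$. In that case $\mathcal L(\mu,\nu)=\Phi(\nu-\mu)$, where

$$
\Phi(\sigma)=\sup_{f\in\mathcal F}\{\langle f,\sigma\rangle-R(f)\}.
$$

This covers weight clipping, spectral constraints, weight decay, kernel norms, and gradient penalties sampled from a fixed distribution. The penalty of WGAN-GP [11] is sampled using $\mu$ and $\nu$. We treat its one-sided version in Section 3.4.

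## 3 Depth Lower Bound

We first describe the mechanism and then state the bounds. All proofs are in the appendix.

### 3.1 High-level idea of the lower bound

A data-independent critic sees only $\nu-\mu$. An atom placed at the same point of both distributions is invisible to it, but condition (c) still applies when that atom moves. By placing a heavy atom at each point in turn, we learn that the loss is insensitive to every small perturbation. Moving mass $a$ over distance $D$ has a second-order effect of size $La^2D^2$, whereas a direct use of (c) gives only $LaD^2$.

Now split the cube into $n$ cells of diameter $D$, and rearrange mass of order $1/n$ within each cell. We choose each rearrangement so that its first-order effect is nonpositive. The resulting Wasserstein error is of order $D$, but the loss is only of order $LD^2/n$. With so little loss to dissipate, $T$ layers move the samples by at most order $D\sqrt{T/n}$. The error therefore persists until $T$ is comparable to $n$.

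### 3.2 Limited discriminative ability

The following proposition makes the first step precise.

**Proposition 1.** *Let the loss be data-independent. Suppose that, for every $x\in\mathcal X$, we can write $\sigma=\nu_x-\mu_x$, where $\mu_x\ge\frac12\delta_x$ and the loss is $L$-admissible at $\nu_x$. Let $f$ attain $\Phi(\sigma)$. Then $\max_{\mathcal X}|\nabla f|^2\le4L\Phi(\sigma)$. Moreover, let $\tau=a(p-q)$, where $0<a\le\frac12$ and $p,q$ are probability measures on a common subset of $\mathcal X$ of diameter at most $D$. Then*

$$
\Phi(\sigma+\tau)\le\Phi(\sigma)+\langle f,\tau\rangle+4La^2D^2. \tag{3}
$$

One consequence is that a data-independent loss can approximate $W_1$ only if its smoothness constant is exponentially large.

**Corollary 1.** *Let a data-independent loss be $L$-admissible at every training set. Suppose $|\mathcal L(\mu,\nu)-W_1(\mu,\nu)|\le\epsilon$ for all $\mu,\nu$ on $\mathcal X$, where $0<\epsilon\le\sqrt d/72$. Then*

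$$
L\ge\frac{10^{-5}}{\epsilon}\Big(\frac{\sqrt d}{72\epsilon}\Big)^d .
$$

### 3.3 Statement of the lower bounds

The main theorem does not assume that the loss approximates $W_1$. It also allows the smoothness constant to vary with the training set.

**Theorem 1.** *Let a data-independent loss be admissible, with some constant, at each training set. For every $T\ge1$, there are a training set $\nu$ of at most $2^{20}T$ points and a distribution $\mu_0$ on $\mathcal X$ with density at most $(2^{19}T)^{1+d/2}$ that have the following property. For every $L$ such that the loss is $L$-admissible at $\nu$, and all $\eta_k\in[0,1/L]$,*

$$
\min_{0\le k\le T}W_1(\mu_k,\nu)\ge\frac{\sqrt d}{64}\,(2^{19}T)^{-1/d}.
$$

In particular, for $T\le2^{d-19}$ the error stays above $1/128$ of the diameter of $\mathcal X$. The density bound excludes the trivial obstruction of starting arbitrarily close to a point mass. Theorem 5 will show that these instances are easy for another smooth loss.

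Half of the training points in Theorem 1 coincide, which lets us handle the instance's own smoothness constant. If $L$ is uniform over data distributions, the hard instance can instead have smooth densities. We can then also allow the loss to be selected from a finite list after seeing the data.

**Theorem 2.** *Let $s\ge0$ be an integer, and let $\mu_*$ have a density at least $\kappa>0$ on $\mathcal X$. Consider $M$ data-independent losses, the $j$th of which is $L_j$-admissible at every data distribution. For $T\ge1$, put $\epsilon_T=(T\log 4M)^{-(s+1)/d}$. There is a smooth function $\zeta$ of mean zero, with all derivatives of order at most $s$ bounded by $\kappa/2$, such that both pairs*

$$
(\mu_0,\nu)=(\mu_*,\ \mu_*+\zeta\lambda)\quad\text{and}\quad(\mu_0,\nu)=(\mu_*-\zeta\lambda,\ \mu_*)
$$

*satisfy*

$$
c\,\epsilon_T\le\min_{0\le k\le T}W_1(\mu_k,\nu)\le W_1(\mu_0,\nu)\le C\epsilon_T
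$$

*for every loss $j$ and all $\eta_k\in[0,1/L_j]$. The constants $c,C>0$ depend only on $d,s,\kappa$.*

Thus, tuning such a loss with $B\ge1$ bits of information about the data lowers our depth bound by at most a factor of order $B$.

### 3.4 One-sided gradient penalty

Write $\|f\|_*=\max_{\mathcal X}|\nabla f|$. We call $Q_{\mu,\nu}\ge0$ a *one-sided penalty* if $Q_{\mu,\nu}(f)=0$ whenever $\|f\|_*\le1$. An example is any positive multiple of $\mathbb E\,(|\nabla f(\tilde x)|-1)_+^2$, where $\tilde x\in\mathcal X$ is sampled by an arbitrary rule depending on $\mu$ and $\nu$.

**Theorem 3.** *Let $d\ge2$. Let $\mathcal F\ni0$ and $R\ge R(0)=0$ be convex and data-independent, and use the penalty $R+Q_{\mu,\nu}$ with $Q$ one-sided. Suppose that, at every training set, the loss is $L$-admissible and $\|\nabla\mathcal L_\nu\|_{\mathcal H}\le\alpha$, where $\alpha\ge1$. For $T\ge1$, put $N=(\alpha T)^{2d/(d+2)}$. There are a training set $\nu$ of at most $2^{20}N$ points and a distribution $\mu_0$ on $\mathcal X$ with density at most $(2^{19}N)^{1+d/2}$ such that (1), with any $\eta_k\in[0,1/L]$, satisfies*

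$$
\min_{0\le k\le T}W_1(\mu_k,\nu)\ge\frac{\sqrt d}{64}\,2^{-19/d}(\alpha T)^{-2/(d+2)}.
$$

## 4 Convergence Analysis

We next show that the exponent $1/d$ is attained in the fine-tuning regime, for which gradient layers were proposed. Call a function on $\mathbb R^d$ *symmetric* if it is even and $2$-periodic in each variable. By a *smooth positive target* we mean a probability measure $\nu=e^{-V}\lambda$ with $V$ symmetric and $C^\infty$.

**Theorem 4.** *Let $d\ge3$. There is a constant $L=L(d)$ and, for each $T\ge1$, a data-independent loss that is $L$-admissible at every data distribution, with the following property. For every smooth positive target $\nu$, there are $r,C>0$, independent of $T$, such that $\eta_k=1/L$ gives*

$$
\min_{0\le k<T}W_1(\mu_k,\nu)\le C\sqrt{1+\mathrm{KL}(\mu_0\|\nu)}\;T^{-1/d}
$$

*for every $\mu_0$ on $\mathcal X$ with $W_1(\mu_0,\nu)\le r$.*

Fix such a target and consider the initializations with $\mu_0\le2\nu$ and $W_1(\mu_0,\nu)\le r$. For large $T$, Theorem 2 with $s=0$, $M=1$ and $\mu_*=\nu$ produces an initialization in this class. Hence the best worst-case error on this class is of order exactly $T^{-1/d}$, among all uniformly admissible data-independent losses run at learning rates at most $1/L$.

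For smoother densities, we compare Theorem 2 with [8, Theorem 1.4]. That result concerns the continuous-time flow of the squared $\dot H^{-b}$ distance on the torus, started from an $H^s$ density with $s>d/2$ near a sufficiently regular positive target. It gives an $\dot H^{-1}$ error of order $t^{-(s+1)/(2b-2)}$. The kernel is twice continuously differentiable for $b>d/2+1$. As $b$ decreases to this threshold, their exponent tends to our $(s+1)/d$.

## 5 Weak Transport Perspective

We now show that data independence cannot be dropped from Theorem 1. Fix a training set $y_1,\dots,y_n$ and $0<\beta\le\frac12$. For $p$ in the probability simplex $\Delta_n$, put

$$
\bar y(p)=\sum_jp_jy_j,\qquad \mathrm{var}(p)=\sum_jp_j|y_j-\bar y(p)|^2,
$$

$$
c(x,p)=\tfrac12|x-\bar y(p)|^2+\tfrac{1-\beta}2\,\mathrm{var}(p).
$$

This is a weak transport cost with a variance term, of the kind studied in [1, 10]. For $\theta\in\mathbb R^n$ with mean $\bar\theta$, define a critic and its penalty by

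$$
f_\theta(x)=\max_{p\in\Delta_n}\{\theta\cdot p-c(x,p)\},\qquad
R_\nu(\theta)=\langle f_\theta,\nu\rangle-\bar\theta. \tag{4}
$$

**Theorem 5.** *The loss defined by (4) is $(1/\beta)$-admissible at $\nu$ and satisfies*

$$
\tfrac{1-\beta}2W_2(\mu,\nu)^2\le\mathcal L(\mu,\nu)\le\tfrac12W_2(\mu,\nu)^2 .
$$

*Let $T\ge2$ and $\eta_k=\beta=(\log T)/T$. For every $\mu_0$ on $\mathcal X$ with $H_0=\mathrm{KL}(\mu_0\|\lambda)<\infty$,*

$$
W_2(\mu_T,\nu)^2\le\frac dT\big(2+H_0\log T+2d\log^2T\big).
$$

Regularized transport was used in [17] to obtain smoothness and convergence to stationarity. Theorem 5 bounds the distance to the data, uniformly in the number and positions of the training points. Its proof uses the fact that a layer expands volume wherever a sample is assigned to several data points. The total expansion is limited because all samples stay in the cube.

The instances of Theorem 1 have $H_0\le(1+d/2)\log(2^{19}T)$. On each of them, the relative error $W_1(\mu_T,\nu)/\sqrt d$ is at least $(2^{19}T)^{-1/d}/64$ for the given data-independent loss. For the loss (4), it is $O(\sqrt{d/T}\,\log T)$.

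## 6 Conclusion

We have shown that gradient layers with a smooth data-independent loss, minimized at the data and run at learning rates at most $1/L$, need exponential depth in the worst case. The exponent is sharp for fine-tuning near smooth positive targets when $d\ge3$, and a smooth data-dependent loss removes the exponential dependence. Our lower bounds do not cover larger learning rates, losses that change between layers, or the two-sided WGAN-GP penalty. We do not know whether the exponent in Theorem 3 is sharp.

## References

[1] J.-J. Alibert, G. Bouchitté, and T. Champion. A new class of costs for optimal transport planning. *European Journal of Applied Mathematics*, 2019.

[2] M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

[3] M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

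[4] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

[5] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[6] S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 2021.

[7] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[8] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[9] C. Chu, K. Minami, and K. Fukumizu. Smoothness and stability in GANs. *ICLR*, 2020.

[10] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 2017.

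[11] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

[12] A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

[13] T. Milne, É. Bilocq, and A. Nachman. Trust the critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

[14] A. Nitanda and T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. *AISTATS*, 2018. arXiv:1801.02227.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[16] R. T. Rockafellar and R. J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

[17] M. Sanjabi, J. Ba, M. Razaviyayn, and J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. *NeurIPS*, 2018.

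[18] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 2023.

[19] S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Transactions on Artificial Intelligence*, 2020.

[20] H. Yang and W. E. Generalization error of GAN from the discriminator's perspective. arXiv:2107.03633, 2021.

# Appendix

## A Brief Review of Cosine Expansions

We collect the facts used for Theorem 4. For $m\in\mathbb Z^d$, let $e_m(x)=\prod_j\cos(\pi m_jx_j)$. This function is an average of exponentials with frequencies of length $\pi|m|$. Thus $|\nabla e_m|\le\pi|m|$ and $\|\nabla^2e_m\|\le\pi^2|m|^2$.

Write $\hat\sigma_m=\langle e_m,\sigma\rangle$ for a measure and $\hat g_m=\int ge_m\,d\lambda$ for a symmetric function. Then

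$$
g=\sum_m\hat g_me^{i\pi m\cdot x}=\sum_m\hat g_me_m,\qquad
\int|\nabla g|^2d\lambda=\sum_m\pi^2|m|^2\hat g_m^2 .
$$

For distributions $\mu,\nu$ on $\mathcal X$, $\sigma=\nu-\mu$ and $t>0$, we have the smoothing inequality (cf. [6])

$$
W_1(\mu,\nu)\le\sqrt d\,t+\Big(\sum_{m\ne0}\frac{e^{-t^2|m|^2}\hat\sigma_m^2}{\pi^2|m|^2}\Big)^{1/2}. \tag{5}
$$

To see this, extend a $1$-Lipschitz test function symmetrically and convolve it with $N(0,t^2\pi^{-2}I)$. This changes it by at most $\sqrt d\,t/\pi$ and multiplies its coefficients by $e^{-t^2|m|^2/2}$. The Cauchy–Schwarz inequality then gives (5).

## B Proofs

We begin with a standard displacement estimate. Its use to turn an approximation bound into a bound on training time follows [19].

**Lemma A.** *Let the loss be $L$-admissible at $\nu$, and let $\eta_k\in[0,1/L]$. Then $\|\nabla\mathcal L_\nu\|_{\mathcal H}^2\le2L\mathcal L_\nu$, and*

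$$
\mathcal L_\nu(\phi_{k+1})\le\mathcal L_\nu(\phi_k)-\tfrac{\eta_k}2\|\nabla\mathcal L_\nu(\phi_k)\|_{\mathcal H}^2. \tag{6}
$$

*Moreover, for every $\mu$ with finite second moment,*

$$
W_2(\mu_k,\mu_0)\le\sqrt k\,\Big(\sqrt{2\mathcal L(\mu,\nu)/L}+W_2(\mu,\mu_0)\Big). \tag{7}
$$

*Proof.* Condition (c) gives (6). Taking a step of size $1/L$ and using (a) gives the gradient bound.

The decrease in (6) is at least $\frac L2\|\phi_{k+1}-\phi_k\|_{\mathcal H}^2$. Summing and applying the Cauchy–Schwarz inequality, we get $\|\phi_k-\phi_0\|_{\mathcal H}^2\le2k\mathcal L(\mu_0,\nu)/L$. Finally, (c) and the gradient bound imply

$$
\sqrt{\mathcal L_\nu(\psi)}\le\sqrt{\mathcal L_\nu(\phi)}+\sqrt{L/2}\,\|\psi-\phi\|_{\mathcal H}.
$$

Since $P$ is atomless, we may take $(\phi,\psi)$ to realize an optimal coupling of $\mu$ and $\mu_0$. This proves (7). ∎

The next lemma contains the hidden-atom argument, in a form that also applies to Theorem 3. Write $J_\sigma(f)=\langle f,\sigma\rangle-R(f)$.

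**Lemma B.** *Let $f,g\in\mathcal F$ have penalties $R(f),R(g)$ that do not vary with $(\mu,\nu)$. Suppose that, for every $x\in\mathcal X$, we can write $\sigma=\nu_x-\mu_x$, where $\mu_x\ge\frac12\delta_x$, the loss is $L$-admissible at $\nu_x$, and $f$ is optimal for $(\mu_x,\nu_x)$. Put $u=g-f$ and $\Gamma=J_\sigma(f)-J_\sigma(g)\ge0$. Then $\|f\|_*^2\le4LJ_\sigma(f)$, and*

$$
u(x)-u(x+v)\le2\Gamma+L|v|^2\qquad(x\in\mathcal X,\ v\in\mathbb R^d). \tag{8}
$$

*For $\tau$ as in Proposition 1,*

$$
J_{\sigma+\tau}(g)\le J_\sigma(f)+\langle f,\tau\rangle+4La^2D^2. \tag{9}
$$

*Proof.* Choose $\phi$ with law $\mu_x$ and an event $B\subset\{\phi=x\}$ of probability $\frac12$. By (2) and Lemma A,

$$
\tfrac12|\nabla f(x)|^2\le\|\nabla\mathcal L_{\nu_x}(\phi)\|_{\mathcal H}^2\le2LJ_\sigma(f).
$$

This is the first claim. Next, we bound the loss at $\phi+v1_B$ from below using the critic $g$, and from above using (c) and then (b):

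$$
\begin{aligned}
J_\sigma(g)+\tfrac12\big(g(x)-g(x+v)\big)
&\le J_\sigma(f)-\tfrac12\nabla f(x)\cdot v+\tfrac L4|v|^2\\
&\le J_\sigma(f)+\tfrac12\big(f(x)-f(x+v)\big)+\tfrac L2|v|^2 .
\end{aligned}
$$

This is (8).

For $x,y\in\mathcal X$, divide the segment from $y$ to $x$ into $K=\lfloor1/(2a)\rfloor$ equal pieces. Adding (8) over the pieces gives

$$
u(y)-u(x)\le2K\Gamma+L|x-y|^2/K .
$$

Since $1/(4a)\le K\le1/(2a)$, we obtain $a(u(y)-u(x))\le\Gamma+4La^2|x-y|^2$. Integrating against $p(dy)q(dx)$ yields $\langle u,\tau\rangle\le\Gamma+4La^2D^2$, which is (9). ∎

**Proof of Proposition 1.** Lemma B applies to every $g\in\mathcal F$. Take the supremum over $g$ in (9). ∎

We now prove the main theorem. The greedy selection is in the spirit of Maurey–Jones–Barron approximation [5] and kernel herding [7].

**Proof of Theorem 1.** Let $n$ be a power of two and put $\rho=\sqrt d\,n^{-1/d}$. Halving the coordinates cyclically divides $\mathcal X$ into $n$ congruent boxes of diameter $D\le2\rho$. Let $\lambda_i$ be the uniform distribution on the $i$th box.

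*Construction.* Start from $\sigma_0=0$. Given $\sigma_{i-1}$, choose a critic $f_{i-1}$ attaining $\Phi(\sigma_{i-1})$, and let $y_i$ minimize $f_{i-1}$ on the $i$th closed box. Put

$$
\tau_i=\frac{\delta_{y_i}-\lambda_i}{2n},\qquad \sigma_i=\sigma_{i-1}+\tau_i .
$$

Then $\langle f_{i-1},\tau_i\rangle\le0$. The maximizers exist by (b). Indeed, if $\nu$ is any training set of $2n$ points that extends the list $y_1,\dots,y_i$, then $\nu-\sigma_i$ is a probability measure.

*The loss is small.* For $x\in\mathcal X$, define the training set

$$
\nu_x=\tfrac12\delta_x+\frac1{2n}\sum_{i=1}^n\delta_{y_i}.
$$

For every $i$, the probability measure $\nu_x-\sigma_i$ dominates $\frac12\delta_x$. If the loss is $\Lambda$-admissible at all $\nu_x$, then $n$ applications of (3) with $a=1/(2n)$ give

$$
\Phi(\sigma_n)\le\Lambda D^2/n. \tag{10}
$$

Let $L_x$ be the infimum of the admissible constants at $\nu_x$. There is an $x$ such that

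$$
\Phi(\sigma_n)\le2L_xD^2/n. \tag{11}
$$

If $\sup_xL_x$ is finite, this follows from (10). Otherwise it follows from $\Phi(\sigma_n)<\infty$. Fix this $x$, and set $\nu=\nu_x$ and $\mu=\nu-\sigma_n=\frac12(\delta_x+\lambda)$.

*The distance is large.* A ball of radius $t$ has volume at most $(t\sqrt{2\pi e/d})^d$. The $n$ balls of radius $\rho/9$ centered at the $y_i$ therefore have total volume at most $(\sqrt{2\pi e}/9)^d<\frac12$. Testing $\mu-\nu$ against the distance to $\{y_1,\dots,y_n\}$ gives

$$
W_1(\mu,\nu)\ge\rho/36. \tag{12}
$$

*The iterates move little.* Let $\lambda'$ be uniform on a subcube of $\mathcal X$ that contains $x$ and has side $n^{-1/2-1/d}$. Put $\mu_0=\frac12(\lambda'+\lambda)$. Its density is at most $n^{1+d/2}$, and $W_2(\mu,\mu_0)\le\rho/\sqrt n$.

Every admissible constant $L$ at $\nu$ is at least $L_x$. Hence (7) and (11) give $W_2(\mu_k,\mu_0)\le5\rho\sqrt{T/n}$ for $k\le T$. Choose $n\in[2^{18}T,2^{19}T)$. By the triangle inequality,

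$$
W_1(\mu_k,\nu)\ge\frac\rho{36}-6\rho\sqrt{T/n}\ge\rho\Big(\frac1{36}-\frac6{512}\Big)\ge\frac\rho{64}.
$$

This proves the theorem. ∎

**Proof of Corollary 1.** Inequalities (10) and (12) hold for every power of two $n$, with $\Lambda=L$. They give $\rho/36-\epsilon\le4L\rho^2/n$. Take the largest such $n$ with $\rho\ge72\epsilon$. Then $\rho\le144\epsilon$ and $n>\frac12(\sqrt d/(72\epsilon))^d$. The claim follows from $L\ge n/(288\rho)$. ∎

For Theorem 2, we replace the greedy choice by random signs. The exponential estimate is modeled on martingale inequalities in smooth Banach spaces [15].

**Proof of Theorem 2.** Fix a nonzero smooth function $\chi$ of mean zero, supported in $(0,1)^d$, whose derivatives of order at most $s$ are bounded by $\kappa/2$. Divide $\mathcal X$ into $n=h^{-d}$ cubes $z_i+[0,h]^d$, where $1/h$ is an integer. With independent uniform signs $\xi_i$, put

$$
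\chi_i(x)=h^s\chi\big((x-z_i)/h\big),\qquad
\sigma_i=\sum_{l\le i}\xi_l\chi_l\lambda,\qquad
\zeta=\sum_{i\le n}\xi_i\chi_i .
$$

The function $\zeta$ satisfies the stated derivative bounds. The positive and negative parts of $\chi_i\lambda$ have the same mass $a\le h^s/(2n)$ and lie in a set of diameter $D=\sqrt d\,h$.

The two parts of $\sigma_i$ have equal mass at most $\frac12$. Completing both to probability measures with an atom at $x$ verifies the hypothesis of Proposition 1.

Fix one of the losses, with constant $L$, and put $\Phi_i=\Phi(\sigma_i)$ and $b=4La^2D^2$. Proposition 1 gives

$$
\Phi_i\le\Phi_{i-1}+\xi_iA_i+b,\qquad A_i^2\le b\,\Phi_{i-1},
$$

where $A_i=\langle f_{i-1},\chi_i\lambda\rangle$ and $f_{i-1}$ is a maximizer chosen from $\xi_1,\dots,\xi_{i-1}$ alone. Let $t_i=1/(b(n+i))$, so that $t_i+bt_i^2/2\le t_{i-1}$. Since $\cosh z\le e^{z^2/2}$,

$$
\mathbb E\big[e^{t_i\Phi_i}\mid\xi_1,\dots,\xi_{i-1}\big]\le e^{1/(n+i)}\,e^{t_{i-1}\Phi_{i-1}} .
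$$

Iterating gives $\mathbb E\,e^{\Phi_n/(2nb)}\le2$. Thus $\Phi_n>2nb\log4M$ has probability at most $1/(2M)$. By a union bound, some choice of signs avoids this event for all $M$ losses.

Both pairs in the theorem have difference $\sigma_n$. For these signs, (7) with $\mu=\mu_0$ gives

$$
W_2(\mu_k,\mu_0)\le4aD\sqrt{nT\log4M}\le2\sqrt d\,h^{s+1}\sqrt{h^dT\log4M}\qquad(k\le T).
$$

On the other hand, $h^{1-s}\zeta/\|\nabla\chi\|_\infty$ is $1$-Lipschitz. Using it as a test function, and transporting within cells for the upper bound, we obtain

$$
c_1h^{s+1}\le W_1(\mu_0,\nu)\le\sqrt d\,h^{s+1},\qquad c_1=\frac{\int\chi^2\,d\lambda}{\|\nabla\chi\|_\infty}.
$$

Let $1/h$ be the least positive integer with $h^{-d}\ge16dc_1^{-2}\,T\log4M$. The displacement is then at most $c_1h^{s+1}/2$, and $h^{s+1}$ is comparable to $\epsilon_T$. ∎

For Theorem 3, we show that either the learning rate is very small or the one-sided penalty is inactive throughout the greedy construction.

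**Proof of Theorem 3.** Suppose first that $L\ge4\alpha T/\sqrt d$. Take $\mu_0=\lambda$ and let $\nu$ be a point mass at a vertex of $\mathcal X$. Their means are $\sqrt d/2$ apart, and $\|\phi_k-\phi_0\|_{\mathcal H}\le\alpha T/L\le\sqrt d/4$ for $k\le T$. Hence $W_1(\mu_k,\nu)\ge\sqrt d/4$, which suffices.

Now suppose $L<4\alpha T/\sqrt d$. Use the boxes from the proof of Theorem 1, with $n\in[2^{18}N,2^{19}N)$ and $a=1/(2n)$. We have $N\ge T$ and $LD\le8\alpha Tn^{-1/d}$, so

$$
16L^2D^2\le n. \tag{13}
$$

Let $\Phi=\sup_{\mathcal F}J$ denote the loss without $Q$. We run the greedy construction and prove by induction that $\Phi(\sigma_i)$ has a maximizer $f_i$ satisfying

$$
\|f_i\|_*\le\tfrac12,\qquad \Phi(\sigma_i)\le iLD^2/n^2. \tag{14}
$$

We use two observations. First, a maximizer for $\Phi(\sigma_i)$ with $\|\cdot\|_*\le1$ is optimal for the full loss at every pair with difference $\sigma_i$, because $Q\ge0$ and $Q$ vanishes on it. Second, the pairs required by Lemma B are obtained by extending $y_1,\dots,y_i$ with $2n-i$ copies of $x$.

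For $i=0$, take $f_0=0$. For the inductive step, write $f=f_{i-1}$, $\sigma=\sigma_{i-1}$ and $\tau=\tau_i$. Let $g$ be optimal for the full loss at one of the pairs with difference $\sigma+\tau$. Comparing it with $f$ gives $J_{\sigma+\tau}(g)\ge J_{\sigma+\tau}(f)$. Therefore

$$
J_\sigma(f)-J_\sigma(g)\le\langle g-f,\tau\rangle\le aD\,\|g-f\|_* .
$$

We claim that $\|g-f\|_*<\frac12$. Otherwise, there is a convex combination $g'$ of $f$ and $g$ with $\|g'-f\|_*=\frac12$. Then $\|g'\|_*\le1$, and concavity gives $J_\sigma(f)-J_\sigma(g')\le aD/2$. By (b), the function $u=g'-f$ has a $2L$-Lipschitz gradient. Apply (8) at a point where $|\nabla u(x)|=\frac12$, with $v=-\nabla u(x)/(4L)$. We obtain

$$
\frac1{32L}=\frac{|v|}2-2L|v|^2\le aD=\frac D{2n}.
$$

Together with (13), this gives $n\le16LD\le4\sqrt n$, contradicting $n\ge2^{18}$.

It follows that $\|g\|_*<1$. The penalty $Q$ then vanishes on an initial part of every segment from $g$ in $\mathcal F$. By concavity, $g$ maximizes $J_{\sigma+\tau}$ over all of $\mathcal F$. Put $f_i=g$. Inequality (9) and $\langle f,\tau\rangle\le0$ give the second bound in (14). The gradient bound of Lemma B at $\sigma_i$ gives $\|f_i\|_*^2\le4L^2D^2/n\le\frac14$. This completes the induction.

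Thus $\mathcal L(\nu_x-\sigma_n,\nu_x)=\Phi(\sigma_n)\le LD^2/n$ for every $x$. The last two steps in the proof of Theorem 1 apply, since $n\ge2^{18}T$. They give $W_1(\mu_k,\nu_x)\ge\sqrt d\,n^{-1/d}/64$, as required. ∎

We next prove the matching upper bound. As in the analysis of Stein variational gradient descent [12], we follow the relative entropy along the iteration.

**Proof of Theorem 4.** All sums below are over nonzero frequencies, and all constants are independent of $T$. We may assume $\mathrm{KL}(\mu_0\|\nu)<\infty$.

*The loss.* Put $h=T^{-1/d}$ and

$$
w_m=|m|^{-d-1}+h^{d-2}|m|^{-2}(1+h|m|)^{1-d}.
$$

Splitting the sum at $|m|=1/h$ and using $d\ge3$, we get $\sum w_m\le S$ for a constant $S=S(d)$. Also,

$$
w_l/w_m\le(1+|m-l|)^{d+1}. \tag{15}
$$

Let $\mathcal F$ consist of the symmetric functions of mean zero for which

$$
R(f)=\frac12\sum\frac{\pi^2|m|^2\hat f_m^2}{w_m}
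$$

is finite. These functions are $C^1$ by the Cauchy–Schwarz inequality. For $\sigma=\nu-\mu$, the unique optimal critic and the loss are

$$
\hat f_m=\frac{w_m\hat\sigma_m}{\pi^2|m|^2},\qquad
\mathcal L=R(f)=\frac12\sum\frac{w_m\hat\sigma_m^2}{\pi^2|m|^2}.
$$

Put $E=\sum w_m\hat\sigma_m^2$. Since $|\hat\sigma_m|\le2$, this critic is $C^2$ and satisfies

$$
\langle-\Delta f,\sigma\rangle=E,\qquad \|\nabla^2f\|_\infty\le\sqrt{SE}\le2S. \tag{16}
$$

By the bounds on $e_m$ in Appendix A, the second derivative of $\mathcal L_\nu$ along $v\in\mathcal H$ is at most $3S\|v\|_{\mathcal H}^2$ in absolute value. The loss is therefore $L$-admissible with $L=4dS$. Put $\eta=1/L$.

*Entropy estimate.* Let $f$, $E_k$ and $\mathcal L_k$ correspond to $\sigma=\nu-\mu_k$. Write $\gamma_k=\|\nabla f\|_{L^2(\mu_k)}$ and $H_k=\mathrm{KL}(\mu_k\|\nu)$.

The layer $G=id+\eta\nabla f$ is a diffeomorphism because $\eta\|\nabla^2f\|_\infty\le\frac12$. It maps $\mathcal X$ into itself, since $G_j$ is increasing in $x_j$ and equals $x_j$ when $x_j\in\{0,1\}$. We change variables and use $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$, together with (16):

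$$
\begin{aligned}
H_{k+1}-H_k&=\int(V\circ G-V-\log\det\nabla G)\,d\mu_k\\
&\le\eta\int(\nabla V\cdot\nabla f-\Delta f)\,d\mu_k+\frac\eta4E_k+C\eta^2\gamma_k^2 .
\end{aligned}
$$

The normal derivative of $f$ vanishes on the faces of $\mathcal X$. Integration by parts shows that $\nabla V\cdot\nabla f-\Delta f$ has mean zero under $\nu$. The last integral thus equals $-E_k-\langle g,\sigma\rangle$, where $g=\nabla V\cdot\nabla f$ is symmetric and

$$
|\hat g_m|\le\pi^2\sum_l|m-l|\,|\hat V_{m-l}|\,|l|\,|\hat f_l| .
$$

The coefficients of $V$ decay faster than any power. By (15) and Young's convolution inequality, $\sum\hat g_m^2/w_m\le CR(f)=C\mathcal L_k$. Hence $|\langle g,\sigma\rangle|\le E_k/4+C\mathcal L_k$. Using $\gamma_k^2\le2L\mathcal L_k$, we conclude that

$$
H_{k+1}\le H_k-\frac\eta2E_k+C_1\eta\,\mathcal L_k. \tag{17}
$$

*Absorbing the last term.* Split the loss at frequency $K$ and use $w_m\ge|m|^{-d-1}$. This gives

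$$
\mathcal L_k\le K^{-2}E_k+K^{d+1}\|\nabla f\|_{L^2(\lambda)}^2 .
$$

The density of $\nu$ is bounded below. Moreover, an optimal coupling and (16) give $\|\nabla f\|_{L^2(\nu)}\le\gamma_k+\sqrt{SE_k}\,W_2(\mu_k,\nu)$. Since $W_2^2\le\sqrt d\,W_1$ on $\mathcal X$,

$$
\mathcal L_k\le K^{-2}E_k+CK^{d+1}\big(\gamma_k^2+E_kW_1(\mu_k,\nu)\big). \tag{18}
$$

From $|\hat\sigma_m|\le\pi|m|W_1(\mu,\nu)$ and (6), we have $\mathcal L_k\le\mathcal L_0\le Sr^2/2$. Inequality (5) and $w_m\ge|m|^{-d-1}$ give $W_1(\mu_k,\nu)\le\sqrt d\,t+C(t)\sqrt{\mathcal L_k}$ for every $t>0$. Thus $\sup_kW_1(\mu_k,\nu)$ tends to zero with $r$, uniformly in $T$. Choosing first $K$ large and then $r$ small in (18), we obtain

$$
C_1\mathcal L_k\le E_k/4+C_2\gamma_k^2 .
$$

*Conclusion.* Insert this into (17) and sum over $k$. Since $H_k\ge0$ and $\eta\sum_k\gamma_k^2\le2\mathcal L_0$ by (6), we get $\sum_{k<T}E_k\le C(1+H_0)$. Some $k<T$ therefore has $E_k\le C(1+H_0)h^d$.

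Finally, $e^{-h^2|m|^2}|m|^{-2}\le Ch^{2-d}w_m$. Applying (5) with $t=h$ yields

$$
W_1(\mu_k,\nu)\le\sqrt d\,h+Ch^{1-d/2}\sqrt{E_k}\le C\sqrt{1+H_0}\;h .
$$

This proves the theorem. ∎

**Proof of Theorem 5.** The loss is $\mathcal L(\mu,\nu)=\sup_\theta\{\bar\theta-\langle f_\theta,\mu\rangle\}$. Expanding the variance gives

$$
c(x,p)=\tfrac12|x|^2-x\cdot\bar y(p)+\tfrac\beta2|\bar y(p)|^2+\tfrac{1-\beta}2\sum_jp_j|y_j|^2. \tag{19}
$$

In particular, $c$ is convex in $p$.

*The critics.* In (4), maximize first over the $p$ with a given value of $\bar y(p)$. By (19), this expresses $f_\theta+\frac12|\cdot|^2$ as the convex conjugate of a $\beta$-strongly convex function. It is therefore convex with a $(1/\beta)$-Lipschitz gradient $Z$, and $Z(x)=\bar y(p)\in\mathcal X$ for every maximizing $p$. The Hessian of $f_\theta$ lies almost everywhere between $-I$ and $(1/\beta-1)I$. Hence $\nabla f_\theta=Z-id$ is $(1/\beta)$-Lipschitz.

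*The loss.* Taking a vertex of $\Delta_n$ in (4) gives

$$
f_\theta(x)\ge\theta_j-\tfrac12|x-y_j|^2\qquad\text{for every }j. \tag{20}
$$

Integrating (20) against an optimal coupling gives $\mathcal L\le\frac12W_2^2$.

The objective is continuous in $\theta$ and unchanged when a constant is added to all coordinates. By (20), it is at most $\bar\theta-\max_j\theta_j+C(\mu)$. It therefore has a maximizer $\theta$.

For a finite convex integrand on $\mathbb R^n$ that is integrable at every parameter, each subgradient of the integral is the integral of a measurable selection of subgradients [16]. The subgradients of $\theta\mapsto f_\theta(x)$ are exactly the maximizers in (4). Optimality of $\theta$ thus provides measurable maximizers $p(x)$ with $\int p_j\,d\mu=1/n$ for all $j$. Consequently,

$$
\mathcal L(\mu,\nu)=\int c(x,p(x))\,d\mu
=\tfrac12\|\nabla f_\theta\|_{L^2(\mu)}^2+\tfrac{1-\beta}2\int\mathrm{var}(p(x))\,d\mu. \tag{21}
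$$

The weights $p(x)$ define a coupling of $\mu$ and $\nu$ with quadratic cost $\int(|x-\bar y(p)|^2+\mathrm{var}(p))\,d\mu$. Hence $\mathcal L\ge\frac{1-\beta}2W_2^2$. Conditions (a) and (b) follow.

For (c), let $\phi$ have law $\mu$ and let $v\in\mathcal H$. Keeping the critic $f_\theta$ gives a lower bound on $\mathcal L_\nu(\phi+v)$. Using the weights $p(\phi)$ in (4), for an arbitrary parameter, gives the upper bound $\mathbb E\,c(\phi+v,p(\phi))$. Together,

$$
-\frac1{2\beta}\|v\|_{\mathcal H}^2\le
\mathcal L_\nu(\phi+v)-\mathcal L_\nu(\phi)+\langle\nabla f_\theta\circ\phi,v\rangle_{\mathcal H}
\le\frac12\|v\|_{\mathcal H}^2 .
$$

This proves admissibility.

*Volume expansion.* At step $k$, the layer is $G=(1-\beta)id+\beta Z$. It maps $\mathcal X$ into itself and is bi-Lipschitz. Almost everywhere, $\nabla G$ is symmetric with eigenvalues at least $1-\beta$.

Let $A_k=\{x:\mathrm{var}(p(x))>0\}$. For $x\in A_k$, there are $i,j$ with $y_i\ne y_j$ and $p_i(x),p_j(x)>0$. By (19), optimality of $p(x)$ under transfers between these two coordinates gives

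$$
(x-\beta Z(x))\cdot(y_i-y_j)=\theta_j-\theta_i+\tfrac{1-\beta}2\big(|y_i|^2-|y_j|^2\big).
$$

The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets, and there are finitely many pairs $(i,j)$. Thus $\beta\nabla Z$ has the eigenvalue $1$ almost everywhere on $A_k$. The corresponding eigenvalue of $\nabla G$ is $2-\beta\ge2(1-\beta)$. Therefore

$$
\det\nabla G\ge(1-\beta)^d\,2^{1_{A_k}}\qquad\text{almost everywhere.}
$$

Put $H_k=\mathrm{KL}(\mu_k\|\lambda)\ge0$. The change of variables formula and $-\log(1-\beta)\le2\beta$ give

$$
H_{k+1}=H_k-\int\log\det\nabla G\,d\mu_k\le H_k+2d\beta-\mu_k(A_k)\log2 .
$$

Summing over $k$, we obtain

$$
\sum_{k<T}\mu_k(A_k)\le\frac{H_0+2d\beta T}{\log2}. \tag{22}
$$

*Convergence.* Every distribution on $\mathcal X$ has variance at most $d/4$. Writing $\mathcal L_k=\mathcal L(\mu_k,\nu)$ and combining (21) with (6), we get

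$$
\mathcal L_{k+1}\le(1-\beta)\mathcal L_k+\frac{\beta d}8\,\mu_k(A_k).
$$

We have $\mathcal L_0\le d/2$ and $W_2^2\le4\mathcal L$. By (22),

$$
W_2(\mu_T,\nu)^2\le2d\,e^{-\beta T}+\frac{\beta d}{2\log2}\,(H_0+2d\beta T).
$$

Substituting $\beta=(\log T)/T$ completes the proof. ∎
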